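# Global Stability and Probabilistic Region-of-Attraction Estimation Are Undecidable on Open Sets of Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling-based estimates of a region of attraction carry guarantees for a finite simulation horizon. We show that these guarantees cannot be extended to the true region, even for most systems of a parametrized family. For switched linear systems of a fixed size, and for a Lipschitz variant, we compute from each instance of the halting problem a full-dimensional box of coefficients. If the instance halts, every system in the box is globally asymptotically stable. Otherwise, every system in the box attracts at most a fraction $\epsilon$ of the unit cube. Undecidability of stability therefore survives smoothed analysis. For Gaussian coefficients, the mass missed by a truncated converse Lyapunov function tends to zero with no computable rate. The proof builds a system that simulates copies of itself while squaring its own unknown coefficient errors.

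## I. Introduction

Converse Lyapunov theory exhausts the region of attraction $\mathcal R_\infty$ by sets $\mathcal R_p$ whose membership is settled by $p$ simulation steps [2]. Cunis [1] combined these sets with scenario optimization to obtain polynomial estimates with probabilistic guarantees. The guarantees refer to $\mathcal R_p$ for a given horizon. To transfer them to $\mathcal R_\infty$, one needs a horizon beyond which little probability mass is left.

Global stability is undecidable for several classes of systems [4]–[7]. Those reductions use exact coefficients, whereas probabilistic robustness analysis [3] samples the coefficients and may fail on a small set of them. It is therefore natural to hope that sampling avoids the hard instances. Korda [6] suggested smoothed or average-case analysis in this spirit.

In this paper, we show that the hope fails for switched linear systems. Hard instances fill whole boxes in parameter space, and their regions of attraction are either everything or almost nothing. It follows that no randomized method estimates $\mathcal R_\infty$ with two-sided accuracy. We also obtain an open set of systems whose failure of global stability has no periodic witness.

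Section II states the problem, and Section III introduces the machines used in the reduction. Section IV constructs a machine that cancels its own errors. The main theorem is stated and proved in Section V, and Section VI draws the consequences.

*Notation.* We write $\|\cdot\|$ for the $\ell_1$ norm and its induced matrix norm, $|y|$ for the sum of the coordinates of $y$, $\mathbf 1$ for the vector of ones, and $E_{ab}$ for a matrix unit. A vector or matrix is *positive* if all its entries are strictly positive. The real traceless $12\times12$ matrices form the space $\mathfrak g$. We put $\xi^\phi=\phi^{-1}\xi\phi$, so that $(\xi^\phi)^\psi=\xi^{\phi\psi}$.

## II. Problem Statement

A parameter $\theta=(A_i,c_i,b_i)_{i=0}^m$ consists of matrices $A_i\in\mathbb R^{n\times n}$ and affine scores $\langle c_i,x\rangle+b_i$. Let $i(x)$ be the least index with maximal score, and let $\operatorname{gap}(x)$ be the difference between the two largest scores. We consider

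$$x_{k+1}=f_\theta(x_k),\qquad f_\theta(x)=\alpha(x)A_{i(x)}x,\qquad f_\theta(0)=0, \tag{1}$$

in two versions:

- **(H)** $\alpha\equiv1$, a switched linear system with polyhedral cells;
- **(L)** $\alpha(x)=\min\{1,\operatorname{gap}(x)/\|x\|\}$.

In version (L), $f_\theta$ is Lipschitz on each cell and vanishes on the cell boundaries, so it is globally Lipschitz.

**Assumption 1.** $\|A_0\|_2<1$, and $b_0>b_i$ for all $i\ge1$.

Under this assumption, $f_\theta(x)=A_0x$ for $\|x\|_2<\tilde r$, where we take $\tilde r\in(0,1]$ maximal. Version (L) then belongs to the class studied in [1]. The sets

$$\mathcal R_p=\Big\{x_0:\ \sum_{k=0}^p\|x_k\|_2^2<(p+1)\tilde r^2\Big\}$$

increase to $\mathcal R_\infty=\{x_0:x_k\to0\}$. Let $\mu$ be the uniform distribution on $\mathcal D=[-1,1]^n$. A *box* is a set $\{\theta:\|\theta-\theta_0\|_\infty\le\sigma\}$ with rational $\theta_0$ and rational $\sigma>0$.

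**Problem 1.** A box is given on which Assumption 1 holds. Either all its systems have $\mathcal R_\infty=\mathbb R^n$, or all have $\mu(\mathcal R_\infty)\le\epsilon$. Determine which.

### Objectives

We reduce the halting problem to Problem 1. The reduction must meet three requirements.

1. **Robustness:** Every coefficient, including the zero ones, has an arbitrary small constant error.
2. **Globality:** In the halting case every trajectory converges, including those that encode no computation.
3. **Fixed size:** The numbers $n$ and $m$ do not depend on the instance.

### Related work

The closest results are those of Blondel et al. on piecewise affine and saturated systems [4], [5], which rest on Hooper's immortality theorem [8]. They have been transferred to neural feedback [6] and model-predictive control [7]. All assume exact coefficients. Fresh noise at every step, by contrast, tends to restore computability [9]–[11]. Graça and Zhong [12] give a basin that remains noncomputable under uniformly bounded perturbations on an unbounded state space. That model excludes coefficient errors, whose effect grows with the state. We know of no published undecidability result for global stability that holds on parameter sets of positive measure.

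Our construction borrows three ideas. Cancelling constant errors along Eulerian cycles, and iterating the cancellation, comes from quantum control [13], [14], where an external controller supplies the sequence. Here the sequence must be stored in the faulty state itself. Hierarchical self-simulation follows Gács [15] and Durand, Romashchenko and Shen [16]. Appendix I uses infinitesimal rigidity in the sense of Weil [17].

## III. Mathematical Background

### A. Stack Machines

A *register* is a vector $y=(v_1,\dots,v_6)\in\mathbb R^{12}$, whose components $v_i\in\mathbb R^2$ are called *stacks*. The *basic letters* are:

- the shears $U_{ab}=I+E_{ab}$, $a\ne b$;
- the scalings $S_a$ and $S_a'$, which multiply coordinate $a$ by $2$ and by $3$;
- the mixers $(v_i,v_j)\mapsto\frac14(3v_i+v_j,\ v_i+3v_j)$;
- the pushes, which act on stack $i$ by

$$P_{i,0}=\frac18\begin{pmatrix}2&1\\6&7\end{pmatrix},\qquad P_{i,1}=\frac18\begin{pmatrix}7&6\\1&2\end{pmatrix}.$$

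A *letter* is a basic letter or its inverse. It touches at most two stacks. A *word* is a finite sequence of letters, applied in order.

Inverses of pushes are *pops*. The two pushes map the positive quadrant to disjoint cones. Hence at most one pop keeps a stack positive, and after a push onto a positive stack it is the pop of the same bit.

For a binary string $z$, let $P_i(z)$ push $z$ onto stack $i$. In the coordinates (first entry, sum), $P_{i,c}$ is the map $(s,t)\mapsto((s+(1+5c)t)/8,\ t)$. For strings of a fixed length, $P_i(z)^{\pm1}$ is therefore affine in the bits, and

$$\xi^{P_i(z)}\ \text{ is a polynomial of degree at most two in the bits of } z. \tag{2}$$

For $0<\delta\le1/8$, let $\Omega_\delta$ be the set of nonzero registers such that, for every $i$, both entries of $v_i$ are at least $\delta|v_i|$ and $|v_i|\ge\delta|y|$. These cones exhaust the positive registers. Pushes and mixers preserve each of them.

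**Definition 1.** A *machine* is a finite directed graph with a start vertex and a letter $g_e$ on each edge $e$. A vertex has no outgoing edge (a *dead end*), one outgoing edge, or two that carry the two pops of one stack (a *branch*). A *run* is a path together with positive registers $y_t=g_{e_t}y_{t-1}$. It may begin at any vertex.

### B. Errors and Correcting Words

Replace the letters $g_t$ of a word by $g_t(I+\xi_t)$, and put $\phi_t=g_t\cdots g_1$ and $\phi_0=I$. To first order, the product is multiplied on the right by $I+\sum_t\xi_t^{\phi_{t-1}}$. We call this sum the *error* of the word. Scalar errors only rescale the register, so we take $\xi_t\in\mathfrak g$.

Given $\delta_0$, a matrix is *tame* if it preserves $\Omega_\delta$ for all $\delta\le\delta_0$. A *tame loop* is a word with product $I$ and tame partial products.

**Lemma 1.** For some rational $\delta_0\in(0,1/8]$, the following hold.

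(a) There is a tame loop whose partial products include, in this order, matrices $\phi_0,\psi_1,\phi_1,\dots,\psi_r,\phi_r$ with

$$\sum_{j=0}^r\xi^{\phi_j}=\sum_{j=1}^r\xi^{\psi_j}=0\qquad\text{for all }\xi\in\mathfrak g.$$

(b) Each letter $h$ can be followed by a tame loop so that the resulting words $\hat h$ have this property. If every occurrence of a letter $g$ has the same error $\xi_g$, then there is one $\beta\in\mathfrak g$ such that each $\hat h$ has error $\beta^h-\beta$.

*Proof.* See Appendix I. ∎

We fix $\delta_0$ and these words.

### C. Balanced Classes

The next lemma is a form of Prouhet's construction of sets with equal power sums.

**Lemma 2.** In time polynomial in $N$, one can construct integers $k,M$ and two families of sets $C_{ij}\subset\{0,1\}^k$, $1\le i,j\le N$, called *classes*, with these properties.

1. The classes of one family have $M$ elements, and those of the other have $M+1$.
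2. Within each family, $C_{i1},\dots,C_{iN}$ share one string. No other string lies in two classes.
3. A polynomial of degree at most two has the same sum over all classes of the same size.

*Proof.* See Appendix II. ∎

### D. Simulation

**Definition 2.** A machine $\mathcal M'$ *simulates* $\mathcal M$ with *delay* $W$ if there are vertices $q_*$ of $\mathcal M'$, products $H_q$ of at most $W$ pushes, and paths $\pi(e)$ and $\iota$ of length at most $W$ that satisfy the conditions below. Here $q$ ranges over the vertices of $\mathcal M$, $e:q\to q'$ ranges over its edges, and $q_0$ is its start. A pair $(q_*,H_qy)$ with $y$ positive is a *code state* for $q$.

- **(S1)** The path $\pi(e)$ leads from $q_*$ to $q'_*$ and has product $H_{q'}g_eH_q^{-1}$. The path $\iota$ leads from the start of $\mathcal M'$ to $(q_0)_*$ and has product $H_{q_0}$.
- **(S2)** Let $\delta\le\delta_0$. The registers along $\pi(e)$ from $H_qy$ all lie in $\Omega_\delta$ if and only if $y,g_ey\in\Omega_\delta$. The registers along $\iota$ from $y\in\Omega_\delta$ lie in $\Omega_\delta$.
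- **(S3)** Every run of length $W$ from a code state for $q$ begins with $\pi(e)$ for an edge $e$ leaving $q$.
- **(S4)** Every run of length $W$ meets a code state.

By (S2)–(S4), a long run of $\mathcal M'$ encodes a run of $\mathcal M$ after at most $W$ steps. Thus simulations with delays $W$ and $W'$ compose to one with delay $O(WW')$.

Let $\pi(e)=f_1f_2\cdots$, and call $\phi_t=g_{f_t}\cdots g_{f_1}H_q$ its *frames*. Errors $\xi_f\in\mathfrak g$ on the edges of $\mathcal M'$ *induce* the errors $\sum_t\xi_{f_t}^{\phi_{t-1}}$ on the edges of $\mathcal M$. Errors are *trivial* if they have the form

$$\xi_e=\beta_{q'}^{g_e}-\beta_q. \tag{3}$$

Trivial errors amount to a change of coordinates at each vertex. They induce trivial errors, because the sum telescopes.

## IV. Methodology

We first simulate an arbitrary machine so that all first-order errors become trivial. This enlarges the machine, so we then simulate the enlarged machine by a small interpreter.

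### A. Cancelling the Errors

**Proposition 1.** From any machine $\mathcal M$, one can construct in polynomial time a machine $\mathcal C(\mathcal M)$ that simulates it with polynomial delay and induces only trivial errors.

*Proof.* Replacing every letter $h$ by the path $\hat h$ gives a simulation with $H_q=I$. By Lemma 1(b), it turns errors that depend only on the letter into trivial ones. It therefore suffices to simulate an arbitrary $\mathcal M$ so that the induced errors are

$$\zeta_{g_e}+\text{a trivial error}, \tag{4}$$

where $\zeta$ depends only on the letter.

The simulating machine has two parts. *Routines* read an address stored in the register but do not know their caller. A *driver* calls them but does not read the address. Each part will average out the errors of the other.

*Schedule.* To an edge $e:q\to q'$ with letter $h$, attach a chain of *visits*. It begins with $2M+1$ active visits, with letters $h,h^{-1},\dots,h$. It continues with $M+1$ idle visits labelled $f$ for each edge $f$ of $\mathcal M$. Those labelled $e$ come last.

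Give each visit a binary *address*. The first visits of the chains leaving $q$ share an address $z_q$. The last visits of the chains entering a vertex also share an address. All other addresses are distinct. By Lemma 2, we can arrange that in each chain the addresses of the following groups each form a class: the visits with letter $h$, those with letter $h^{-1}$, and those with a given label.

Each visit has an *in-tag* and an *out-tag*. For an active visit both are its letter, except that the in-tag of a pop only names the stack. For an idle visit the in-tag is its label and the out-tag is blank. A dead end $q$ receives a fresh address $z_q$ and the in-tag "stop".

Let $F$ send the address and out-tag of a visit to the address and in-tag of the next. After the chain of $e$ comes $z_{q'}$ with its in-tag. The map $F$ is well defined because the two edges of a branch have equal in-tags and different out-tags. It is injective because chains that end at the same address do so with different in-tags.

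*Routines.* The address normally lies on stack 1. For $j\in\{2,3,4\}$, the routine $\mathrm{Out}_j$ moves it to stack $j$, and $\mathrm{In}_j$ moves it back. Two further routines apply $F$ and $F^{-1}$. These have one entry for each given tag and one exit for each resulting tag. Every routine is a tree of branches that pops an address, followed by paths that push the new one. Inputs on which it is undefined lead to dead ends.

*Driver.* A driver vertex records a program position and the current tag. To call a routine, the driver pushes a return string onto stack 5. After the exit, a tree of driver edges pops this string and resumes the program. For $\mathrm{Out}_j$ and $\mathrm{In}_j$, the string identifies the position and the tag. For $F^{\pm1}$, it identifies only the position, and the exit supplies the tag. The register without address and return string is the *data*.

For a letter $h$, let $j\in\{2,3,4\}$ be the first stack that $h$ does not touch. The operation $[h]$ calls $\mathrm{Out}_j$, applies $h$, and calls $\mathrm{In}_j$. The operation $[F^{\pm1}]$ is a single call. For any of these operations, put

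$$\langle o\rangle=[o][o^{-1}]\cdots[o]\qquad(2M+1\text{ factors}).$$

Within each occurrence of $\langle o\rangle$, the calls of one routine by the factors $[o]$ receive a class of return strings. So do its calls by the factors $[o^{-1}]$. Write $\langle\hat h\rangle$ for the succession of the blocks $\langle g\rangle$ over the letters $g$ of $\hat h$. The driver repeats Algorithm 1.

> **Algorithm 1: One visit.**
>
> 1. If the in-tag is a letter $h$, execute $\langle\hat h\rangle$. If it names a stack, do so for whichever pop is possible. If it is a label, do nothing. If it is "stop", enter a dead end. Change to the out-tag.
> 2. Execute $\langle\hat g\rangle$ for the letters $g$ of the loop in Lemma 1(a). Insert $\langle F\rangle$ at each $\phi_j$ and $\langle F^{-1}\rangle$ at each $\psi_j$.

The programs for the two pops of a stack are merged up to the first application of the letter, which is a branch. Their first return strings thus coincide, as Lemma 2 permits. The number of classes needed is polynomial and does not depend on $M$, so the construction takes polynomial time.

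*Simulation.* Let $q_*$ be the top of Algorithm 1 with the in-tag of $z_q$. Let $H_q=P_1(z_q)$, let $\pi(e)$ execute the chain of $e$, and let $\iota$ push $z_{q_0}$. This gives (S1).

Every frame has the form $\chi$ or $\chi g_e$ with $\chi$ tame, which gives one direction of (S2). Conversely, the frames include $P_1(z_q)$ and $P_j(z_q)$ for some $j\ne1$, and both of these multiplied on the right by $g_e$. Pushes preserve all stack sums, so these four frames expose every inequality that defines $y,g_ey\in\Omega_\delta$.

In a run, a string that has been pushed can only be popped as itself. An unscheduled outcome in Step 1 leaves the domain of $F$. This gives (S3).

For (S4), note that a run that starts inside a call dies or returns to some program position. All later calls return to their callers, so a surviving run reaches the top of Algorithm 1. After one more pass, it holds a scheduled address and in-tag above positive data. It then follows the schedule to some $z_q$.

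*Errors of the routines.* Consider a call with return string $a$, made when the data have been multiplied by $\phi$. The routine's edges contribute $\omega^{P_5(a)\phi}$, where $\omega$ depends only on the routine and its input. By (2), the sum over a class of return strings depends on the class only through its size.

Measured from the data at its start, $\langle h\rangle$ therefore has a routine error that depends only on $h$ and the address $z$. By Lemma 1(b), the routine error of $\langle\hat h\rangle$ is $\beta_z^h-\beta_z$ for some $\beta_z$.

Likewise, during a passage from $z$ to $z'$ in Step 2, all blocks $\langle F\rangle$ have one routine error $\omega_+$ and all blocks $\langle F^{-1}\rangle$ have one routine error $\omega_-$. The total for Step 2 is

$$\beta_{z'}-\beta_z+\sum_{j=0}^r(\omega_++\beta_z-\beta_{z'})^{\phi_j}+\sum_{j=1}^r(\omega_-+\beta_{z'}-\beta_z)^{\psi_j}=\beta_{z'}-\beta_z .$$

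Along a chain, these errors telescope to $\beta_{z_{q'}}^{g_e}-\beta_{z_q}$, which is trivial.

*Errors of the driver.* Charge each traversal of a driver edge to the visit whose address is then in the register. A visit is charged for part of the preceding Step 2, for its Step 1, and for part of its own Step 2.

Measured from the data at the start of the visit, each such traversal has a frame $P_i(z)\chi$. The list of edges, stacks $i$ and matrices $\chi$ depends only on the visit's tags $\tau,\tau'$. By (2), the charge is

$$Q^-_\tau(z)+Q^+_{\tau,\tau'}(z),$$

where both terms are polynomials of degree at most two and $Q^-$ is the part from the preceding Step 2.

Each chain consists of one class of visits for $h$, one for $h^{-1}$, and one for every label. Its total charge therefore depends only on $h$. The driver error along $\pi(e)$ differs from this total by $Q^-(z_{q'})^{g_e}-Q^-(z_q)$, with the in-tags of these two addresses understood. The difference is trivial, which proves (4). ∎

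### B. Self-Simulation

Fix a universal Turing machine $T$ and an input $w$. For $\ell$ at least the length of $w$, Algorithm 2 defines a machine $\mathcal U_\ell$. The vertices of $\mathcal C(\mathcal U_{\ell+1})$ are named by strings of length $\ell$, and its start is named $0^\ell$.

> **Algorithm 2: The machine $\mathcal U_\ell$.**
>
> 0. *Start.* Push $0^\ell$ onto stack 1.
> 1. *Hub.* Push onto stack 2 a self-delimiting code of $w$, of $1^\ell$, and of the graphs of Phases I and II.
> 2. *Phase I.* Pop $\ell$ bits $z$ from stack 1. Run $T$ on $w$ for $\ell$ steps, and construct $\mathcal C(\mathcal U_{\ell+1})$. Enter a dead end if $T$ has halted or if $z$ does not name a vertex with an outgoing edge. Otherwise, leave the names of its successors on a stack $j\in\{2,3,4\}$ that its outgoing letters do not touch. Erase everything else pushed since the hub.
> 3. Execute the letter or branch of $z$, as indicated by the exit of Phase I.
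> 4. *Phase II.* Move the name of the selected successor to stack 1, and erase the other name and the delimiters.
> 5. Push and pop one bit along a common path, and return to the hub.

The two phases are fixed graphs that use pushes and pops on stacks 1–5. They compute by the usual representation of a Turing tape by two stacks, above bottom markers. The definition is not circular, since Phase I builds $\mathcal U_{\ell+1}$ from the graphs it receives as input. Started from the hub, both phases take time polynomial in $\ell$.

We also give each phase a *timer*. On entry, push $\lfloor\sqrt\ell\rfloor$ ones onto stack 6, and on exit pop that many bits. Before each step of the phase, decrement this binary number by an acyclic subgraph. The subgraph pops zeros until it meets a one, then pushes a zero and as many ones as it popped zeros. It enters a dead end after $\lfloor\sqrt\ell\rfloor$ zeros. The resulting machine $\mathcal U_\ell$ has size $O(\ell)$.

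Let $\mathcal V_\ell$ be the same machine without timers, in which Steps 0 and 1 are each contracted to one edge that carries a product of pushes. It still interprets $\mathcal C(\mathcal U_{\ell+1})$. Its graph depends on neither $w$ nor $\ell$.

From now on, $\ell$ exceeds a sufficiently large absolute constant $\ell_0$. All implied constants are absolute.

**Proposition 2.** There is $W=2^{O(\sqrt\ell)}$ with the following properties.

(a) If $T$ halts on $w$ within $\ell$ steps, then $\mathcal U_\ell$ has no run of length $W$.

(b) Otherwise, $\mathcal U_\ell$ simulates $\mathcal U_{\ell+1}$ with delay $W$ and induces only trivial errors. All paths $\pi(e)$ have the same first edge and the same last edge.

The same holds for $\mathcal V_\ell$, with (a) and (S4) restricted to runs that start at the hub.

*Proof.* The *digits* of a positive stack are the bits obtained by successive pops that keep it positive, padded with zeros. Every completed decrement lowers the number formed by the first $\lfloor\sqrt\ell\rfloor$ digits of stack 6. So every run of $\mathcal U_\ell$, wherever it starts, ends or reaches the hub within $2^{O(\sqrt\ell)}$ steps. From the hub, Phase I receives its correct input. For large $\ell$ the timers then do not expire, and $\ell$ bits suffice for the names. This proves (a).

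In case (b), encode a vertex $z$ of $\mathcal C(\mathcal U_{\ell+1})$ by the hub and $H_z=P_1(z)$. Conditions (S1) and (S3) hold by construction. A run from the hub that completes Phase I must have started in a code state, which gives (S4).

All frames are products of pushes, possibly multiplied on the right by the simulated letter. The frames at the hub and on both sides of Step 3 expose all inequalities of $\Omega_\delta$, as before. This gives (S2). Now compose with Proposition 1. ∎

## V. Convergence Analysis

Write $x^{(a)}$ for coordinate $a$ of $x$. Our main result is the following.

**Theorem 1.** There are integers $n,m$ and an algorithm that, given a string $w$ and a rational $\epsilon\in(0,1)$, computes a box with these properties. Every $\theta$ in the box satisfies Assumption 1, and in both versions of (1):

(a) If $T$ halts on $w$, then $\mathcal R_\infty=\mathbb R^n$.

(b) Otherwise, $\mathcal R_\infty\cap\mathcal D\subset\{-\epsilon<x^{(1)}<\epsilon\}$, and hence $\mu(\mathcal R_\infty)\le\epsilon$.

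In particular, Problem 1 is undecidable.

The proof has three steps:

1. The errors are essentially squared from each level to the next.
2. Trajectories pass between levels in both directions.
3. The machine $\mathcal V_\ell$ is realized by a system (1).

### A. Decay of the Errors

Let $n$ be two plus twelve times the number of vertices of $\mathcal V_\ell$. Put $\eta_\ell=2^{-(3/2)^\ell}$. A *perturbation* of $\mathcal U_\ell$ or $\mathcal V_\ell$ is a family of matrices $G_e\in\mathbb R^{n\times n}$ with

$$\|G_e-g_e\oplus0\|\le\eta_\ell .$$

We write $G_\pi$ for the product along a path $\pi$. The symbol $\Lambda$ denotes a quantity bounded by $\exp(2^{O(\sqrt\ell)})$, and it may change from line to line. For large $\ell$,

$$\Lambda\eta_\ell\le2^{-\ell},\qquad \Lambda\eta_\ell^2\le\eta_{\ell+1}.$$

Nominal products along paths of length at most $2W$, and their inverses, have norm at most $\Lambda$.

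**Lemma 3.** In case (b) of Proposition 2, let $G$ be a perturbation of $\mathcal U_\ell$ or $\mathcal V_\ell$. Then there are a perturbation $G'$ of $\mathcal U_{\ell+1}$, scalars $a_e>0$, and invertible matrices $Z_q$ such that

$$G_{\pi(e)}Z_q=a_eZ_{q'}G'_e,\qquad \|Z_q-H_q\oplus\tfrac12I\|\le\Lambda\eta_\ell. \tag{5}$$

*Proof.* Write $G_f=(g_f\oplus0)+\Delta_f$, with blocks $\Delta_f^{ab}$. Split $g_f^{-1}\Delta_f^{11}$ into a scalar and a traceless error. The traceless errors induce errors $\xi'_e$ of the form (3). This linear system for the $\beta_q$ has $O(\ell)$ unknowns and coefficients from a fixed finite set of rationals. By Cramer's rule, we may take $\|\beta_q\|\le\Lambda\eta_\ell$.

Let $f$ and $f'$ be the common first and last edges, and put $g=H_{q'}g_eH_q^{-1}$. Collect the scalars in $a_e=1+O(\Lambda\eta_\ell)$. Expanding the product gives

$$G_{\pi(e)}=a_e\begin{pmatrix}H_{q'}g_e(I+\xi'_e)H_q^{-1}&g\,g_f^{-1}\Delta_f^{12}\\ \Delta_{f'}^{21}g_{f'}^{-1}g&0\end{pmatrix}+O(\Lambda\eta_\ell^2).$$

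Up to the same remainder, this equals $a_e(I+B_{q'})(g\oplus0)(I+B_q)^{-1}$, where

$$B_q=\begin{pmatrix}H_q\beta_qH_q^{-1}&-g_f^{-1}\Delta_f^{12}\\ \Delta_{f'}^{21}g_{f'}^{-1}&0\end{pmatrix}.$$

Put $Z_q=(I+B_q)(H_q\oplus\frac12I)$ and define $G'_e$ by (5). Then $\|G'_e-g_e\oplus0\|\le\Lambda\eta_\ell^2\le\eta_{\ell+1}$. ∎

### B. Passing Between Levels

Split $x=(y,u)$ with $y\in\mathbb R^{12}$. A trajectory $x_t=G_{e_t}x_{t-1}$ along a path is *$\delta$-good* if $y_t\in\Omega_\delta$ and $\|u_t\|\le|y_t|$ at all times. Positive rescaling of the states does not affect this property. We always take $\delta_0/16\le\delta\le\delta_0$.

Suppose $\|u_s\|\le\|y_s\|$, and let $\bar y_t$ be the nominal continuation of $y_s$ along the same path. Then

$$\|x_t-(\bar y_t,0)\|\le\Lambda\eta_\ell\|\bar y_t\|\qquad(s<t\le s+2W). \tag{6}$$

So if one of $y_t,\bar y_t$ lies in $\Omega_\delta$, the other lies in $\Omega_{\delta-\Lambda\eta_\ell}$.

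**Lemma 4.** Let $G$ and $G'$ be as in Lemma 3.

(a) If the trajectory of $G'$ along a path $\omega$ from $(q,x')$ is $\delta$-good, then that of $G$ along $\pi(\omega)$ from $Z_qx'$ is $(\delta-2^{-\ell})$-good.

(b) If $G$ has an infinite $\delta$-good trajectory, then $G'$ has an infinite $(\delta-2^{-\ell})$-good trajectory. For $\mathcal V_\ell$, the given trajectory is required to visit the hub.

*Proof.* (a) By (5), the states at the junctions of $\pi(\omega)$ are positive multiples of $Z_{q_t}x'_t$. For the next edge $e$, both $y'_t$ and $g_ey'_t$ lie in $\Omega_{\delta-\Lambda\eta_\ell}$. Apply (S2) and (6) to each $\pi(e)$ separately. The factor $\frac12$ in $Z_q$ gives the bound on $u$ at the first state.

(b) By (6), the nominal continuation from any time is a run in $\Omega_{\delta-\Lambda\eta_\ell}$ for $2W$ steps. For $\mathcal V_\ell$, start it at the hub. By (S4), it meets a code state $(q_*,H_q\bar y)$ at some time $s$ within $W$ steps. By (S3) and (S2), $\bar y\in\Omega_{\delta-\Lambda\eta_\ell}$. Hence, by (6),

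$$H_q^{-1}y_s\in\Omega_{\delta-\Lambda\eta_\ell}. \tag{7}$$

In particular, $(q_*,y_s)$ is itself a code state. Restart the nominal continuation there. The path continues with some $\pi(e)$, and (S2) and (6) give (7) again at its end. The loss does not accumulate, because each restart uses the hypothesis $y_t\in\Omega_\delta$ afresh.

From time $s$ on, the path is therefore $\pi(e_1)\pi(e_2)\cdots$. By (5), the vectors $Z_q^{-1}x_t$ at the junctions form a trajectory of $G'$ up to positive factors. After dropping its first state, (6) and (7) show that it is $(\delta-2^{-\ell})$-good. ∎

**Proposition 3.** Let $G$ be any perturbation of $\mathcal V_\ell$.

(a) If $T$ halts on $w$, then no infinite $\delta_0/8$-good trajectory visits the hub.

(b) Otherwise, every $x$ with $\|x-(\mathbf 1,0)\|\le1/10$ has arbitrarily long $\delta_0/2$-good trajectories from the start vertex. They visit the hub at least every $W$ steps.

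*Proof.* We may assume $\sum_{j\ge\ell}2^{-j}\le\delta_0/16$.

(a) Let $L\ge\ell$ be least such that $T$ halts within $L$ steps. Repeated use of Lemma 4(b) turns such a trajectory into an infinite $\delta_0/16$-good trajectory at level $L$. By (6), this gives a nominal run that contradicts Proposition 2(a).

(b) Lemma 3 gives perturbations at all levels $j\ge\ell$. Put $x^\ell=x$ and $x^{j+1}=Z_{q_0}^{-1}G_\iota x^j$, using the objects of level $j$. By (S1), $\|x^{j+1}-(y^j,0)\|\le2^{-j}$. Hence all $x^j$ are within $1/5$ of $(\mathbf 1,0)$, and $y^j\in\Omega_{1/8}$.

For $L>\ell$, let $\omega_L$ be the empty path and put $\omega_j=\iota\,\pi(\omega_{j+1})$. Apply (S2) and (6) to $\iota$, and Lemma 4(a) to the rest. By downward induction, the trajectory along $\omega_j$ from $x^j$ is $(\delta_0-\sum_{i\ge j}2^{-i})$-good. The path $\omega_\ell$ has length at least $L-\ell$. It consists of Step 0 followed by complete passes through Algorithm 2. ∎

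### C. Realization as a Switched System

*Proof of Theorem 1.* Let $\ell$ be the larger of $\ell_0$ and the length of $w$. The state consists of $x^{(1)}$, $x^{(2)}$, and a block $x^q\in\mathbb R^{12}$ for each vertex $q$ of $\mathcal V_\ell$.

Let $\nu_j\ge0$ be the linear inequalities that define $\Omega_{\delta_0/4}$. At a branch on stack $i$, let $\rho_e$ be the second entry of $v_i$ minus the first for the pop of 0, and the negative of this for the pop of 1. On other edges, let $\rho_e=0$. For $e:q\to q'$, put $s_e(x)=|x^q|+\rho_e(x^q)/2$.

Mode 0 has $A_0=0$, $c_0=0$ and $b_0=1$. Every other mode has a score $\kappa s(x)$ and writes zero outside the place shown in the table.

| Mode | $s(x)$ | Output |
|---|---|---|
| edge $e$ | $s_e(x)$ | $\gamma_e\,g_ex^q$ in block $q'$ |
| sink, one for each $e,j$ | $s_e(x)-\nu_j(x^q)$ | $s(x)/100$ in $x^{(2)}$ |
| sink, one for each $a,\pm$ | $\pm x^{(a)}/4$ | $s(x)/100$ in $x^{(2)}$ |
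| start, one for each sign | $\pm20x^{(1)}/\epsilon$ | $\lambda s(x)\mathbf 1$ in the start block |

Here $\gamma_e=1/100$, except that the edge leaving the hub has $\gamma_e=\lambda=2000^{W+1}$. The number of modes is fixed. These data form the centre of the box. For a large absolute integer $C$, take

$$\kappa=C/\epsilon,\qquad \sigma=\epsilon\,2^{-2^\ell}/C .$$

Let $\theta$ lie in the box. Assumption 1 holds. Divide each edge matrix by $\gamma_e$, and order the coordinates at each vertex so that its block comes first. The result is a perturbation of $\mathcal V_\ell$. The factor $\alpha\in[0,1]$ only rescales a state or sends it to zero. We use three facts.

*Mode 0 is absorbing.* It is chosen only if $\|x\|_\infty\le5/\kappa$. At the next state all other scores are $O(\sigma/\epsilon)$. So mode 0 is chosen again, and the trajectory converges.

*Edge modes enforce the cone.* If a mode other than 0 is chosen, then $\|x\|\ge c\epsilon/\kappa$ for an absolute $c>0$. The score errors, divided by $\kappa$, are then $O(\sigma/\epsilon)\|x\|$. Comparison with the forms $\pm x^{(a)}/4$ shows that the chosen mode has $s(x)\ge\|x\|/(5n)$. If it is an edge mode, comparison with the forms $s_e-\nu_j$ gives $x^q\in\Omega_{\delta_0/8}$ and $\|x\|=O(|x^q|)$.

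*Modes follow the graph.* By these lower bounds, the output of a mode other than 0 lies in its designated place up to a relative error $O(\sigma)$. Forms $s$ that do not involve this place are too small to be chosen next. Thus an output in block $q$ is followed by an edge leaving $q$, a sink mode, or mode 0. A sink mode is followed by a sink mode or mode 0.

(a) Suppose that $T$ halts and that some trajectory does not converge. Sink modes have norm at most $1/2$, so the trajectory uses neither them nor mode 0. After its first step it is therefore a $\delta_0/8$-good trajectory of the perturbed $\mathcal V_\ell$, up to positive factors. It must visit the hub, because all edges that leave other vertices have norm at most $1/2$. This contradicts Proposition 3(a).

(b) Suppose that $T$ does not halt. Let $x\in\mathcal D$ with $\pm x^{(1)}\ge\epsilon$. A start form has value at least 20, and all other forms have value at most 16. Hence $\alpha=1$, and the next state is a multiple, by a factor of at least $\lambda$, of a vector within $1/10$ of $(\mathbf 1,0)$.

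Consider a trajectory from Proposition 3(b), with the gains $\gamma_e$ restored. Each step multiplies $|y|$ by at least $\gamma_e/14$, so the choice of $\lambda$ keeps $|y|\ge1$. At each step, the intended edge wins by a fixed margin:

- We have $\nu_j(y)\ge\delta_0^2|y|/8$, because $y\in\Omega_{\delta_0/2}$.
- At a branch, positivity of the next register gives $\rho_e(y)\ge|v_i|/3\ge\delta_0|y|/6$.
- We have $s_e\ge|y|$, while the forms $\pm x^{(a)}/4$ are at most $|y|/4$.
- The remaining forms are $O(\sigma/\epsilon)|y|$, and mode 0 has score $1+O(\sigma|y|)$.

For large $C$, system (1) therefore selects this edge with $\alpha=1$. These trajectories are arbitrarily long, so $\|x_k\|\ge1$ for all $k\ge1$. ∎

## VI. Consequences

### A. Randomized Estimation

**Corollary 1.** Let $\theta$ be drawn uniformly from a given box, and let a randomized algorithm read the box and any digits of $\theta$. Neither of the following can be done with probability greater than $1/2$ on all boxes that satisfy Assumption 1:

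1. deciding whether (1) is globally asymptotically stable;
2. returning a polynomial sublevel set $R$, with rational coefficients, such that $\mu(R\,\triangle\,\mathcal R_\infty)\le1/3$.

*Proof.* Use Theorem 1 with $\epsilon=1/4$. In the second task, a successful output has $\mu(R)\ge2/3$ if $T$ halts and $\mu(R)\le7/12$ otherwise, and $\mu(R)$ is computable. The digits of $\theta$ can be generated by coin flips. Either algorithm would therefore answer the halting problem correctly with probability greater than $1/2$. Enumerating finite coin sequences until one answer has mass greater than $1/2$ would then decide it. ∎

One-sided estimates, and estimates of $\mathcal R_p$ as in [1], are not affected.

### B. Gaussian Systems

The next statement involves no chosen instance.

**Corollary 2.** In version (L), let $\theta$ have independent standard Gaussian entries, and let $x\sim\mu$ be independent of $\theta$. For $p\le\infty$, let $E_p$ be the event that Assumption 1 holds and $\mathcal D\subset\mathcal R_p$. Then $\operatorname P(E_\infty)$ is not a computable number. Moreover, $\operatorname P(E_\infty\setminus E_p)$ tends to zero but is not bounded by any computable sequence that tends to zero. The same holds with $x\in\mathcal R_p$ in place of $\mathcal D\subset\mathcal R_p$.

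*Proof.* The sets $\mathcal R_p$ are open and increasing, and $\mathcal D$ is compact, so $E_p\uparrow E_\infty$. For finite $p$, Tarski's quantifier elimination describes $E_p$ by rational polynomial inequalities. Its boundary is null, so its probability is computable, also after intersection with a box.

Suppose that either claim fails. Given $w$, let $B$ be the box of Theorem 1 with $\epsilon=1/2$. We could then compute $p$ with $\operatorname P(E_\infty\setminus E_p)<\operatorname P(B)/4$. The computable number $\operatorname P(E_p\mid B)$ exceeds $3/4$ if $T$ halts and is at most $1/2$ otherwise. This would decide halting. ∎

### C. Absence of Periodic Witnesses

A *periodic witness* is a point $x\ne0$ such that, for some $p\ge1$, either $f_\theta^p(x)=x$, or there is $a>1$ with $f_\theta^p(sx)=asx$ for all $s\ge1$. A witness rules out global stability.

**Corollary 3.** In either version, there is a box in which no system is globally asymptotically stable and no system has a periodic witness.

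*Proof.* For fixed $p$, quantifier elimination decides whether some system in a given box has a witness. The boxes of halting inputs contain none. If the box of every nonhalting input contained one, the nonhalting inputs would be recursively enumerable. ∎

## VII. Conclusion

For switched linear systems and their Lipschitz variant, undecidability of global stability does not depend on exact coefficients. Sampling both the system and the initial state therefore cannot close the gap between finite-horizon estimates and the true region of attraction.

The constants $n$ and $m$ are very large, and the radius of the box shrinks with the length of the input. The continuous version relies on switching being faded out by a scalar factor. We have not proved the global statement for saturated or ReLU feedback with all weights perturbed, where transition zones also change the direction of the state.

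## Appendix I: Proof of Lemma 1

Let $R=\mathbb Z[1/6]$, so that all letters lie in $GL_{12}(R)$. Let $\mathfrak g_R$ be the traceless matrices over $R$, and put $\mathcal E=\operatorname{End}_R(\mathfrak g_R)$. Write $[\phi]$ for the operator $\xi\mapsto\xi^\phi$, so that $[\psi\phi]=[\phi][\psi]$.

Pushing on every stack and then mixing every pair of stacks gives a word with a positive product $\phi_*$. Form a graph whose vertices are the partial products of this word and all positive products of letters. Its arcs are $\phi\to h\phi$. Let $\mathcal F$ be the component of $I$, and let $\mathcal F_+$ be the set of its positive vertices.

We construct the required loops as closed walks from $I$ in $\mathcal F$. They visit finitely many matrices. We then choose $\delta_0$ so that the positive ones map all positive registers into $\Omega_{\delta_0}$, which makes the loops tame.

Put $U_{ab}(t)=I+tE_{ab}$. If $\phi\in\mathcal F_+$, $t\in R$, and $U_{ab}(t)\phi$ is positive, then $U_{ab}(t)\phi\in\mathcal F_+$. To see this, multiply row $a$ by a power of 6, add or subtract row $b$ repeatedly, and scale back.

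### A. Integer combinations

*The pairs $(1,[\phi])$, $\phi\in\mathcal F_+$, generate the additive group $\mathbb Z\times\mathcal E$.*

The generated group is stable under right multiplication by $(1,[U_{ab}(t)])$ for positive $t\in R$. We have

$$3[I]-4[U_{ab}(t)]+[U_{ab}(2t)]=2t\operatorname{ad}E_{ab},$$

and the coefficients on the left sum to zero. So the group is stable under right multiplication by $(0,Y)$ for every $Y$ in the $R$-algebra, without unit, generated by the $\operatorname{ad}E_{ab}$.

This algebra contains $X\mapsto\operatorname{tr}(E_{ab}X)E_{ab}$, which equals $-\frac12(\operatorname{ad}E_{ab})^2$. Iterated brackets of $E_{ab}$ with off-diagonal matrix units span $\mathfrak g_R$. Composing on both sides therefore gives every map $X\mapsto\operatorname{tr}(X_1X)X_2$ with $X_1,X_2\in\mathfrak g_R$. These maps span $\mathcal E$, because 12 is a unit in $R$. The group thus contains $0\times\mathcal E$, and the claim follows.

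### B. Positive combinations

*There is a finite $\Phi_0\subset\mathcal F_+$ such that every finite $\Phi$ with $\Phi_0\subset\Phi\subset\mathcal F$ carries positive integer weights with $\sum_{\phi\in\Phi}n_\phi[\phi]=0$.*

Let $\mathcal Q$ be the closed convex cone generated by the $[\phi]$, $\phi\in\mathcal F_+$. It contains $[g]$ whenever $g$ is joined to $\phi_*$ by a path of invertible positive matrices. Indeed, subdivide the path finely and factor each quotient into shears and a diagonal matrix, all near $I$. Then approximate their parameters in $R$ and in $2^{\mathbb Z}3^{\mathbb Z}$, respectively.

Let $J$ replace the first three coordinates by their mean. Identify its two-dimensional kernel with $\mathbb C$, and put $J_z=J+z(I-J)$. The matrix $J_z\phi_*$ is positive for $z\in[0,1]$ and for small complex $z$. It is invertible for $z\ne0$. Hence $[aJ_z\phi_*b]\in\mathcal Q$ for all $a,b$ near $I$ and all small real $z$ of either sign.

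As $z\to0$ through real values, $z[J_z]$ tends to the nonzero operator $\Pi:X\mapsto(I-J)XJ$. Using both signs of $z$, we find that the subspace $\mathcal Q\cap-\mathcal Q$ contains all operators $[b][\phi_*]\Pi[a]$.

By analyticity, the $[a]$ with $a$ near $I$ span the same space as all $[a]$. By Part A, this space is $\operatorname{End}(\mathfrak g)$. So $\mathcal Q\cap-\mathcal Q$ contains a nonzero two-sided ideal, and $\mathcal Q=\operatorname{End}(\mathfrak g)$.

A dense convex cone in finite dimension is the whole space. Hence some finite set $\Phi_0$ generates $\operatorname{End}(\mathfrak g)$ as a cone. Write $-\sum_{\phi\in\Phi}[\phi]$ as a nonnegative combination over $\Phi_0$. The coefficients can be taken rational, and clearing denominators proves the claim.

*Proof of (a).* Part A gives integers $c_\phi$ with $\sum c_\phi=1$ and $\sum c_\phi[\phi]=0$. Choose weights $n_\phi$ as above on a set that contains their support. For large $N$, the weights $Nn_\phi$ and $Nn_\phi+c_\phi$ are positive, and their totals are some $r$ and $r+1$. They define the lists $\psi_j$ and $\phi_j$. Since $\mathcal F$ is connected, a closed walk visits these in the required order. ∎

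### C. Circulations

Give the arc $\phi\to h\phi$ the error $[\phi]\xi_h$, regarded as a linear function of the letter errors.

*The error of every finitely supported integer circulation on $\mathcal F$ is the error of a closed walk from $I$.*

Choose a finite connected set of arcs that is closed under reversal and meets $I$. Let it contain the support of the circulation and all arcs $\phi\to h\phi$ with $\phi\in\Phi_0$ and $h$ basic. For each basic $h$, weight its arcs according to Part B, and give each reversed arc the same weight.

This is a positive circulation. The coefficient of $\xi_h$ in its error is $\sum n_\phi[\phi]=0$, and that of $\xi_{h^{-1}}$ is $\sum n_\phi[\phi][h]=0$. Add a large multiple of it to the given circulation and take an Euler tour.

### D. Rigidity

Consider the following relations between words, where $a,b,c$ are distinct.

1. $h^{-1}h=I$ for basic $h$, and all basic scalings commute.
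2. $S_cU_{ab}=U_{ab}S_c$, $\ S_aU_{ab}=U_{ab}^2S_a$, and $S_a'U_{ab}=U_{ab}^3S_a'$.
3. $U_{ab}U_{bc}=U_{ac}U_{bc}U_{ab}$.
4. Each push and each mixer equals a fixed word in shears, scalings and inverse scalings.

The words in relation 4 come from the factorizations

$$\tfrac18\begin{pmatrix}2&1\\6&7\end{pmatrix}=U_{21}(3)\operatorname{diag}(\tfrac14,\tfrac12)U_{12}(\tfrac12),\qquad \tfrac14\begin{pmatrix}3&1\\1&3\end{pmatrix}=U_{21}(\tfrac13)\operatorname{diag}(\tfrac34,\tfrac23)U_{12}(\tfrac13),$$

and from the first one with its coordinates exchanged.

Both sides of each relation can be walked from any $\phi\in\mathcal F_+$. Their difference is a circulation with error $[\phi]L$, where $L$ is the difference of the errors of the two words.

Let $\mathcal L$ be the $R$-module of linear forms in the traceless matrices $\xi_h$. Let $\mathcal L_0$ be the submodule generated by the entries of all these $L$. By Parts A and C, every traceless matrix with entries in $\mathcal L_0$ is the error of a closed walk from $I$.

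Now work over the ring $R\oplus(\mathcal L/\mathcal L_0)$, in which the second summand has square zero. The matrices $\tilde h=h(I+\xi_h)$ satisfy all the relations. We show that a single conjugation turns every $\tilde h$ into $h$.

*Scalings.* Write $\tilde S_c=S_c+X_c$. For $a\ne b$, commutation of $\tilde S_c$ with $\tilde S_a$ gives $(X_c)_{ab}=(\delta_{ca}-\delta_{cb})(X_a)_{ab}$. Thus conjugation by $I+\beta$, with $\beta_{ab}=(X_a)_{ab}$ off the diagonal, makes all $\tilde S_c$ diagonal. The $\tilde S'_c$ commute with them and are then diagonal too.

*Shears.* Write $\tilde U_{ab}=U_{ab}+X$. Commutation with $\tilde S_c$ for $c\ne a,b$ shows that all off-diagonal entries of $X$ vanish except possibly $X_{ab}$ and $X_{ba}$. Write $\tilde S_a=S_a(I+D)$, with $D$ diagonal and traceless. The second identity in relation 2 reads

$$S_aXS_a^{-1}+2(D_{aa}-D_{bb})E_{ab}=2X+E_{ab}X+XE_{ab}.$$

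Entry $(b,a)$ gives $\frac32X_{ba}=0$, so $X_{ba}=0$. The diagonal entries then show that $X$ has zero diagonal. Entry $(a,b)$ gives $D_{aa}=D_{bb}$. This holds for every $b$, so $D=0$.

Hence $\tilde S_a=S_a$ and $\tilde U_{ab}=I+(1+t_{ab})E_{ab}$. The third identity in relation 2 gives $\tilde S'_a=S'_a$ in the same way.

*Remaining letters.* Relation 3 gives $t_{ac}=t_{ab}+t_{bc}$. Exchanging $a$ and $b$ shows that $t_{ba}=-t_{ab}$. So $t_{ab}=t_a-t_b$, with $t_a=t_{a1}$ and $t_1=0$. A diagonal conjugation removes these terms. Relations 1 and 4 then give $\tilde h=h$ for all letters.

*Proof of (b).* We have found a matrix $\beta$ over $\mathcal L$ such that $\xi_h\equiv\beta^h-\beta$ modulo $\mathcal L_0$ for all $h$. Subtracting a scalar makes $\beta$ traceless. Choose a closed walk with error $(\beta^h-\beta-\xi_h)^{h^{-1}}$. The letter $h$ followed by this walk has error $\beta^h-\beta$. ∎

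## Appendix II: Proof of Lemma 2

For a prime $p>N^2+3$, and for $1\le i\le N^2$ and $1\le j\le N$, put

$$D_{ij}^{p}=\{(a,\ b,\ j(a+b),\ j(a-b),\ a+2b+i):\ a,b\in\mathbb F_p\}.$$

On this set, any two coordinates take each pair of values exactly once. Write the coordinates in binary. A polynomial of degree at most two in the bits is a sum of functions of two coordinates, so it has the same sum over all $D_{ij}^p$. Sets with different $i$ are disjoint. Sets with the same $i$ and different $j$ meet only in $(0,0,0,0,i)$.

Take two such primes $p,p'$ of size $O(N^2)$, and put $M=p^2+p^2p'^2$. Since $p^2$ and $p'^2$ are coprime, both $M-p^2$ and $M+1-p^2$ are sums of terms equal to $p^2$ or $p'^2$.

For each of the two sizes, let $C_{ij}$ consist of $D_{ij}^p$ together with one copy of $D^{p}_{(i-1)N+j,\,1}$ or $D^{p'}_{(i-1)N+j,\,1}$ for each term. Mark the different parts and the two families by distinct prefixes that do not depend on $i,j$. Pad all strings to a common length. The three properties follow. ∎
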